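# Incentive-Compatible Classification on a Finite Rating Scale

Claude

*Autonomous unpublished manuscript*

## Abstract

In the $\alpha$-classification problem, $n$ agents review one another and we must label the top $\alpha$ fraction, without letting an agent's reviews affect her own label. For $o(n)$ real-valued reviews per agent, Babichenko, Dean and Tennenholtz placed the best worst-case quality between $\alpha$ and $(1+\alpha)/2$. We ask how far the guarantee $\alpha$ can be improved when reviews use $L$ equally spaced grades and every agent writes at most $\Delta$ of them.

Let $n\to\infty$ with $\Delta$ and $L$ fixed, and write the optimal quality as $\alpha+(1-\alpha)\varepsilon$. We show that $\varepsilon$ is always positive, and we give matching impossibilities and mechanisms in three regimes. For every fixed $L$, $\varepsilon=\Theta(\Delta^{-(L-1)})$. For $\Delta=1$, $\varepsilon$ is exactly $1/L$. For every fixed $\Delta\ge2$, $\varepsilon=\exp(-\Theta(\log^2L))$.

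## 1 Introduction

When peers evaluate one another, they usually pick a grade from a short list. For example:

1. Members of an online community vote contributions up or down.
2. Traders on a marketplace give their partners between one and five stars.
3. Applicants for a shared resource mark competing proposals from 1 to 10.

Suppose an organiser wants to reward the agents with the highest average grades. A reviewer may then profit from marking others down. An *incentive-compatible* (IC) mechanism removes this motive by making the decision about each agent independent of the grades she gave.

Babichenko, Dean and Tennenholtz [3] asked how accurately an IC mechanism can recognise the top $\alpha$ fraction, whom they call *worthy*. They measure quality by the fraction of correct labels minus the fraction of wrong ones, in the worst case. When every agent writes $o(n)$ reviews, they give a mechanism of quality $\alpha$ and prove that no mechanism exceeds $(1+\alpha)/2$. Their probabilistic mechanism tosses a fair coin for every agent who is too close to the cutoff.

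The reviews in [3] are arbitrary real numbers. We show that on every finite scale the coin can be beaten, and we estimate by how much.

### 1.1 Our contribution

Let the scale have $L$ equally spaced grades, let each agent write at most $\Delta$ reviews, and let $n\to\infty$ with $\Delta$ and $L$ fixed. Write the optimal quality as $\alpha+(1-\alpha)\varepsilon$, and call $\varepsilon$ the *gain*. The two bounds of [3] correspond to $\varepsilon=0$ and $\varepsilon=1/2$. Table 1 lists our results.

| Regime | Gain |
|---|---|
| $\Delta=1$ | $\varepsilon=1/L$ |
| $L$ fixed, $\Delta$ growing | $\varepsilon=\Theta(\Delta^{-(L-1)})$ |
| $\Delta\ge2$ fixed, $L$ growing | $\varepsilon=\exp(-\Theta(\log^2L))$ |
| all $\Delta$ and $L$ | $\log(1/\varepsilon)$ is $\min\{\Delta,L\}$ up to a factor $O(\log^3(2\Delta L))$ |

*Table 1: The optimal gain. Implied constants may depend on the parameter marked as fixed, but not on $\alpha$.*

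So each additional grade costs one more power of $\Delta$. Allowing a second review per agent changes the dependence on the scale from $1/L$ to less than every inverse polynomial. The quality $(1+\alpha)/2$ is attained for a single binary review per agent, and in every other case the gain is at most $1/3$.

The difficulty comes from a large set of agents tied at the cutoff. They are either all worthy or all unworthy, and each must guess which without seeing her own grades. Our impossibilities turn a product of polynomials with much cancellation into a network on which these guesses are almost useless. Our mechanisms let individual guesses be poor, but arrange that their average over the tied agents always points the right way.

### 1.2 Related work

The closest work is [3]. We use its model, and its split into clearly worthy, clearly unworthy and borderline agents. Our hard networks extend its construction, in which a cycle fills almost all the worthy places and many agents review one further agent. We know of no earlier bounds for this problem in terms of the rating scale. Other relevant work falls into two groups.

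(a) *Impartial selection.* Alon et al. [2] and Holzman and Moulin [9] studied IC selection of a prescribed number of agents. Weighted reviews appear in [10, 8], and [12] is a survey. These works concern axioms or the total support of the selected set, rather than the number of correct labels.

(b) *Polynomials and hat guessing.* Our mechanism for long scales uses Newman's rational approximation of the sign function [11] and clears denominators as Beigel, Reingold and Spielman do [4]. Sherstov [13] proved that sign-representing the AND of two majorities requires logarithmic degree. Lemma 6 extends this to functions with many sign changes, by a Newton-polygon style argument. Turning degree bounds into hard distributions by duality is standard (see [13]). Splitting the roots of unity into two arcs, as in Proposition 5, is familiar from inequalities for factors of polynomials [7]. Our derandomization follows the hat-guessing approach to auctions [1, 5], and we claim no novelty for it.

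*Paper organization.* Section 2 gives the model and the main theorems. Section 3 proves the impossibilities, Section 4 constructs the mechanisms, and Section 5 concludes.

## 2 Model and main results

Fix $\alpha\in(0,1)$ and integers $\Delta\ge1$ and $L\ge2$. A *network* $G$ is a directed graph on $n$ agents, without loops or parallel edges, with out-degrees at most $\Delta$. An edge $(x,y)$ carries the review of $y$ by $x$. Our only restriction on the model of [3] is that reviews take one of $L$ equally spaced values from $-1$ to $1$. We put $d=L-1$ and relabel these values as the *grades* $0,1,\dots,d$.

The *score* $s(x)$ is the average grade that $x$ receives. An agent who receives no reviews has the neutral score $d/2$. The *rank* $r(x,G)$ is the number of agents with a strictly higher score. With $k=\lceil\alpha n\rceil$, agent $x$ is *worthy* if $r(x,G)<k$. We set $\sigma(x,G)=1$ if $x$ is worthy and $\sigma(x,G)=-1$ otherwise.

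**Definition.** A *mechanism* assigns to each agent a probability $M(x,G)$ of being labelled worthy. It is *deterministic* if these probabilities are always $0$ or $1$. It is *IC* if $M(x,G)=M(x,G')$ whenever $G$ and $G'$ have the same edges and differ only in grades given by $x$.

The coincidence of $M$ on $G$, and the optimal quality, are
$$
\mathcal C(M,G)=\frac1n\sum_x\sigma(x,G)\,(2M(x,G)-1),\qquad
Q_{\alpha,\Delta,L}=\sup_{M\text{ IC}}\ \liminf_{n\to\infty}\ \min_G\ \mathcal C(M,G).
$$
The coincidence equals $1$ minus twice the expected fraction of wrong labels. The *gain* is
$$\varepsilon=\frac{Q_{\alpha,\Delta,L}-\alpha}{1-\alpha}.$$
Throughout, $c$ and $C$ denote positive absolute constants. Error terms in $n$, such as $o(1)$ and $O(1/n)$, may depend on $\alpha,\Delta,L$ but not on the network.

### 2.1 Main results

Our first theorem determines the gain on every fixed scale up to a constant factor.

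**Theorem 1.** *Let $m=\min\{\Delta,d\}$. For all $\alpha,\Delta,L$,*
$$
\left(\frac1{200\,d^2\Delta}\right)^{d}\le\varepsilon\le\left(\frac m{\Delta+d}\right)^{m}.
$$
*In particular, $\varepsilon=\Theta(\Delta^{-(L-1)})$ for every fixed $L$.*

*Proof.* Combine Propositions 5 and 11. ∎

Our second theorem treats long scales.

**Theorem 2.** *For every $\alpha$:*

*(a) If $\Delta=1$, then $\varepsilon=1/L$.*

*(b) If $\Delta\ge2$ and $L\ge\Delta^{20}$, then*
$$
\exp(-C\Delta\log\Delta\,\log^2L)\le\varepsilon\le\exp(-c\Delta\log^2L).
$$

*Proof.* Part (a) follows from Propositions 5 and 9, and part (b) from Propositions 7 and 13. ∎

**Corollary 3.** *For all $\alpha,\Delta,L$, we have $m\log2\le\log(1/\varepsilon)\le Cm\log^3(2\Delta L)$.*

*Proof.* The first inequality follows from Theorem 1, since $m\le(\Delta+d)/2$. For the second, use Theorem 1 if $m=d$ and Proposition 13 if $m=\Delta$. ∎

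By Proposition 15, the optimal quality does not change if only deterministic mechanisms are allowed. Our impossibilities also apply to mechanisms for real-valued reviews, since such a mechanism must handle every finite scale.

## 3 Impossibilities

For a polynomial $P$, let $\|P\|$ be the sum of the absolute values of its coefficients. Call $p(z)=\sum_{j=0}^dp_jz^j$ *balanced* if $p(1)=1$ and $p_j=p_{d-j}>0$ for all $j$. We also regard such a $p$ as a distribution on grades, with mean $d/2$. Both impossibilities come from the following construction.

**Lemma 4.** *Let $q\in\{1,2\}$, and let $f:\{0,\dots,X\}\to\{0,1\}$ change its value at most $\Delta/q$ times. For $u\in\{0,\dots,X\}^q$, put $\chi(u)=-1$ if $f(u_i)=1$ for all $i$, and $\chi(u)=1$ otherwise. Let $\mu=\sum_u\mu_uz_1^{u_1}\cdots z_q^{u_q}$ be a nonzero polynomial with $\chi(u)\mu_u\ge0$ for all $u$. Then for every balanced $p$,*
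$$\varepsilon\le\frac{\|\mu\cdot p(z_1)\cdots p(z_q)\|}{\|\mu\|}.$$

*Proof.* For each coordinate $i$ and each $a$ with $f(a-1)\ne f(a)$, introduce a *test*. The test is "$u_i\ge a$" if $f(a)=1$, and "$u_i\le a-1$" otherwise. There are at most $\Delta$ tests. Raising $u_i$ from $a-1$ to $a$ changes the number of passed tests by $f(a)-f(a-1)$. So $u$ passes exactly $b+\sum_if(u_i)$ tests, for an integer $b$ independent of $u$.

*The network.* Take a set $V$ of *voters*, of even size. Voter $x$ has a type $v_x\in\{0,\dots,d\}^q$, and we put
$$u_i=\sum_{x\in V}(d/2-v_{x,i})\in\mathbb Z.$$
Each test has a *target* agent, reviewed by all voters and by a bounded number of *helpers* who review nobody else. Call the sum of $(\text{grade}-d/2)$ over the reviews of a target its *excess*. Two helpers with grades $d,1$ add $1$ to the excess, and two with grades $0,d-1$ subtract $1$.

- For the test $u_i\ge a$, voter $x$ gives the grade $d-v_{x,i}$, and helpers bring the excess to $u_i+1-a$.
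- For the test $u_i\le a-1$, voter $x$ gives the grade $v_{x,i}$, and helpers bring the excess to $a-u_i$.

A target thus has score above $d/2$ exactly when its test is passed. Add a cycle of $k-q-b$ agents with all grades equal to $d$, and one isolated agent if parity requires it. Then $|V|=(1-\alpha)n-O(1)$.

Every voter has score $d/2$. For $u\in\{0,\dots,X\}^q$ her rank is $k-q+\sum_if(u_i)$, so $\sigma(x,G)=\chi(u)$.

*The distribution.* Normalise $\|\mu\|=1$. Let $\mathbb P$ be the law under which all coordinates of all types are independent with distribution $p$. Draw $u$ with probability $|\mu_u|$, and then draw the types from $\mathbb P$ conditioned on $u$.

Fix an IC mechanism $M$ and a voter $x$. Both $M(x,G)$ and $w=u+v_x$ depend only on the types of the other voters. Let $\psi(w)\in[-1,1]$ be the $\mathbb P$-expectation of $2M(x,G)-1$ given $w$. Let $\pi$ and $\pi'$ be the laws of $u$ and $w$ under $\mathbb P$. Writing $p_v=\prod_ip_{v_i}$, we get
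$$
\mathbb E\big[\sigma(x,G)(2M(x,G)-1)\big]=\sum_{u,v}\mu_u\,p_v\,\frac{\pi'(u+v)}{\pi(u)}\,\psi(u+v).
$$
The sum has boundedly many terms, and all its points lie within bounded distance of the means of $\pi$ and $\pi'$. By the local central limit theorem, each ratio $\pi'(u+v)/\pi(u)$ tends to $1$. Grouping terms by $u+v$ bounds the sum by $\|\mu\cdot p(z_1)\cdots p(z_q)\|+o(1)$.

Each of the $\alpha n+O(1)$ non-voters contributes at most $1$ to $n\,\mathcal C(M,G)$. The lemma follows, since the minimum over $G$ is at most the expectation. ∎

In the first application, the product has only two terms.

**Proposition 5.** *With $m=\min\{\Delta,d\}$, we have $\varepsilon\le(m/(\Delta+d))^m$.*

*Proof.* Let $\Lambda=\Delta+d$ and $\phi=\pi/\Lambda$. For $1\le a<\Lambda$, the Gaussian binomial theorem gives
$$
F_a(z):=\prod_{j=1}^a\big(z+e^{\mathrm i(2j-a-1)\phi}\big)=\sum_{j=0}^az^j\prod_{l=1}^j\frac{\sin((a-l+1)\phi)}{\sin(l\phi)}.
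$$
These coefficients are positive and symmetric. The roots of $F_a(z)$ and of $F_{\Lambda-a}(-z)$ split a set of $\Lambda$ equally spaced points on the unit circle into two arcs. Comparing leading and constant coefficients,
$$
F_a(z)\,F_{\Lambda-a}(-z)=1+(-1)^{\Lambda-a}z^\Lambda.\tag{1}
$$
Apply Lemma 4 with $q=1$, $X=\Delta$, $f(u)=u\bmod2$, $\mu=F_\Delta(-z)$ and $p=F_d/F_d(1)$. This gives
$$
\varepsilon\le\frac2{F_d(1)F_\Delta(1)}=\frac2{F_m(1)F_{\Lambda-m}(1)}.\tag{2}
$$
Put $a_j=|2j-m-1|$ for $1\le j\le m$, so that $F_m(1)=\prod_j2\cos(a_j\phi/2)$. Now take $a=m$ in (1).

*Case I: $m$ is even.* Evaluating at $z=-1$ gives $F_{\Lambda-m}(1)\prod_j2\sin(a_j\phi/2)=2$. So the bound in (2) equals $\prod_j\tan(a_j\phi/2)$.

*Case II: $m$ is odd.* Differentiating at $z=-1$ gives $F_{\Lambda-m}(1)\prod_{a_j\ne0}2\sin(a_j\phi/2)=\Lambda$. So the bound equals $\Lambda^{-1}\prod_{a_j\ne0}\tan(a_j\phi/2)$.

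Since $a_j<\Lambda/2$, every angle is below $\pi/4$, and so $\tan(a_j\phi/2)\le2a_j/\Lambda$. In both cases,
$$\varepsilon\le\Lambda^{-m}\prod_{j=1}^m\max\{2a_j,1\}.$$
The $m$ factors of the product sum to $m^2$, so the product is at most $m^m$. ∎

For long scales, two-dimensional types give a much stronger bound. We need a sign pattern that no polynomial of low degree can follow.

**Lemma 6.** *Let $\ell,D\ge1$ be integers and $X=10^{3D+5}\ell^6$. There is $f:\{0,\dots,X\}\to\{0,1\}$ with at most $\ell$ changes that has the following property. With $\chi$ as in Lemma 4 for $q=2$, no real polynomial $P$ of degree less than $\ell D$ in each variable satisfies $\chi(u)P(u)>0$ on all of $\{0,\dots,X\}^2$.*

*Proof.* Identify $u$ with the grid point $x=-1+2u/X$. Let $\omega=T_\ell$ be the Chebyshev polynomial, defined by $T_\ell(\cos t)=\cos\ell t$, and set $f=1$ exactly where $\omega>0$. We use the standard bound $|T_a'|\le a^2$ on $[-1,1]$.

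Suppose that $P$ exists. With $\rho=10^{-2D-3}\ell^{-4}$, expand it in powers of $\omega$:
$$
P(x,y)=\sum_{0\le i,j<D}10^{-i^2-j^2}P_{ij}(x,y)\Big(\frac{\omega(x)}\rho\Big)^i\Big(\frac{\omega(y)}\rho\Big)^j,\tag{3}
$$
where each $P_{ij}$ has degree less than $\ell$ in each variable. Scale $P$ so that the maximum of $|P_{ij}(\xi,\xi')|$, over all $i,j$ and all roots $\xi,\xi'$ of $\omega$, equals $1$. Fix $i_0,j_0,\xi,\xi'$ attaining it. We will find four grid points at which the term $(i_0,j_0)$ dominates.

Expand $P_{ij}$ in the $\ell^2$ products $T_a(x)T_b(y)$ with $a,b<\ell$. By discrete orthogonality at the roots of $\omega$, every coefficient has absolute value at most $4$. So the partial derivatives of $P_{ij}$ are bounded by $4\ell^4$ on $[-1,1]^2$.

Let $\kappa=\rho\,100^{i_0}$, so that $\rho\le\kappa\le10^{-5}\ell^{-4}$. By its cosine formula, $\omega$ takes both values $\pm\kappa$ within distance $2\kappa$ of $\xi$. Rounding to the grid moves a point by at most $1/X$, and changes $\omega$ by at most $\ell^2/X\le\rho/(100D)$. We obtain grid points $x_+$ and $x_-$ with
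$$
|x_\pm-\xi|\le10^{-4}\ell^{-4},\qquad\left|\frac{\omega(x_\pm)}{\pm\rho\,100^{i_0}}-1\right|\le\frac1{100D}.
$$
Choose $y_+$ and $y_-$ in the same way from $\xi'$ and $j_0$.

At the four points $(x_\pm,y_\pm)$, each $P_{ij}$ is within $0.001$ of $P_{ij}(\xi,\xi')$. Divide (3) by $10^{i_0^2+j_0^2}$. The term $(i_0,j_0)$ then has absolute value at least $0.97$. The term $(i,j)$ has absolute value at most $1.03\cdot10^{-(i-i_0)^2-(j-j_0)^2}$. So all the other terms together contribute at most
$$1.03\Big(\Big(\sum_{a\in\mathbb Z}10^{-a^2}\Big)^2-1\Big)<0.5.$$

Hence, up to one common sign, $P(x_\pm,y_\pm)$ has sign $(\pm1)^{i_0}(\pm1)^{j_0}$. The product of the four values of $P$ is therefore positive. But $\chi$ is negative at exactly one of the four points, a contradiction. ∎

**Proposition 7.** *If $\Delta\ge2$ and $L\ge\Delta^{20}$, then $\varepsilon\le\exp(-c\Delta\log^2L)$.*

*Proof.* We may assume $d\ge10^{200}$. Only finitely many other pairs $(\Delta,L)$ satisfy the hypothesis, and for them the bound $\varepsilon\le1/2$ of Proposition 5 suffices once $c$ is small.

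Take $\ell=\lfloor\Delta/2\rfloor$ and $D=\lfloor(\log_{10}d)/40\rfloor$ in Lemma 6. Then $X\le d^{2/5}$. By linear programming duality (Gordan's theorem), there are numbers $\mu_u$ with $\sum_u|\mu_u|=1$ and $\chi(u)\mu_u\ge0$, such that $\sum_u\mu_uP(u)=0$ for every $P$ of degree less than $\ell D$ in each variable.

Expand the corresponding polynomial at $(1,1)$:
$$
\mu=\sum_{0\le i,j\le X}a_{ij}(z_1-1)^i(z_2-1)^j,\qquad a_{ij}=\sum_u\mu_u\binom{u_1}i\binom{u_2}j.
$$
Here $|a_{ij}|\le X^{i+j}$, and $a_{ij}=0$ unless $\max\{i,j\}\ge\ell D$.

Let $b=\lfloor d/X\rfloor+1$, and take the balanced polynomial
$$
p(z)=\Big(\frac{1+z+\dots+z^{b-1}}b\Big)^X\Big(\frac{1+z}2\Big)^{d-X(b-1)}.
$$
The norm is submultiplicative, and $(z-1)(1+\dots+z^{b-1})=z^b-1$. So $\|(z-1)^ip\|\le(2/b)^i\le(2X/d)^i$ for $i\le X$. With $\vartheta=2X^2/d\le2d^{-1/5}$, Lemma 4 gives
$$
\varepsilon\le\sum_{\max\{i,j\}\ge\ell D}\vartheta^{i+j}\le8\vartheta^{\ell D}\le\exp(-c\Delta\log^2L).\qquad∎
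$$

## 4 Non-trivial mechanisms

### 4.1 Reduction to one tie class

A *tie class* is the set of all agents with a given score. Its members share a rank $r$ and a sign $\sigma$. Call a tie class $T$ *critical* if $|T|\ge(1-\alpha)n/5$ and $|r-k|\le\Delta$.

A *guessing rule* assigns a number $Z(x,G)\in[-1,1]$ to each member $x$ of each critical class.

- The rule is *stable* if $|Z(x,G)-Z(x,G')|=o(1)$ whenever $G$ and $G'$ differ only in grades given by $x$ and both values are defined.
- The rule has *margin* $\eta$ if $\frac\sigma{|T|}\sum_{x\in T}Z(x,G)\ge\eta$ for every critical class $T$.

**Lemma 8.** *If there is a stable guessing rule with margin $\eta\le1/2$, then $\varepsilon\ge\eta$.*

*Proof.* As in [3], let $G_x$ be $G$ with all grades given by $x$ lowered to the minimum. Then
$$r(x,G_x)\le r(x,G)\le r(x,G_x)+\Delta.$$
Taking $Z=0$ where it is undefined, set
$$
M(x,G)=\begin{cases}1,&r(x,G_x)<k-\Delta,\\0,&r(x,G_x)\ge k,\\(1+Z(x,G_x))/2,&\text{otherwise.}\end{cases}
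$$
This depends only on $G_x$, so it is IC. It errs only in the third case, and in that case $k-\Delta\le r(x,G)<k+\Delta$.

If no agent has a rank in this range, there are no errors. Otherwise, let $T$ be the lowest-scoring tie class of $G$ with rank in this range. Fewer than $2\Delta$ other agents have ranks in the range, and $|T|\le(1-\alpha)n+\Delta$.

*Case I: $|T|<(1-\alpha)n/4$.* There are at most $(1-\alpha)n/4+2\Delta$ errors.

*Case II: $|T|\ge(1-\alpha)n/4$.* Then $T$ is critical. If $x\in T$ falls in the third case, then for large $n$ her class in $G_x$ is critical too, since it has at least $|T|-\Delta$ members. By stability,
$$\sigma\cdot(2M(x,G)-1)\ge\sigma Z(x,G)-o(1).$$
This also holds for the other members of $T$, for whom the left side is $1$. So the expected number of errors is at most $|T|(1-\eta)/2+o(n)$.

In both cases the expected number of errors is at most $(1-\alpha)(1-\eta)n/2+o(n)$. The quality is therefore at least $\alpha+(1-\alpha)\eta$. ∎

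With one review per agent, it is optimal to replace an agent's grade by the grade of a random member of her class.

**Proposition 9.** *If $\Delta=1$, then $\varepsilon\ge1/L$.*

*Proof.* Let $T$ be critical. Let $w_x$ be the grade given by $x$, with $w_x=0$ if she reviews nobody. Let $p_j$ be the fraction of $T$ with $w_x=j$. Let $G^{x,j}$ be $G$ with the grade given by $x$, if any, changed to $j$. Define
$$Z(x,G)=\sum_jp_j\,\sigma(x,G^{x,j}).$$
A change of $w_x$ leaves each $G^{x,j}$ unchanged and moves $p$ by $O(1/n)$. So the rule is stable.

The sign $\sigma(x,G^{x,j})$ is non-increasing in $j$ and equals $\sigma$ at $j=w_x$. If $\sigma=1$, it can differ from $\sigma$ only for $j>w_x$. If $\sigma=-1$, it can differ only for $j<w_x$. Either way, the margin is at least
$$1-2\sum_{i<j}p_ip_j=\sum_jp_j^2\ge\frac1L.$$
Now apply Lemma 8. ∎

With several reviews, one agent's grades can be higher than another's in some places and lower in others, so this argument fails. The next two mechanisms use the following notation instead.

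Fix a critical class $T$ with score $t$ and rank $r$. Let $\gamma_y$ be the fraction of $T$ that reviews $y$, so that $\sum_y\gamma_y\le\Delta$. Given $\theta\in[1/4,1/2]$, call $y$ *heavy* if $\gamma_y>\theta$, and *light* otherwise. The set $H$ of heavy agents has size at most $4\Delta$. For $y\in H$, put
$$U_y=(\text{sum of the grades received by }y)-\lfloor t\cdot\operatorname{indeg}(y)\rfloor-1.$$
Then $s(y)>t$ exactly when $U_y\ge0$. Let $h(u)=1$ for $u\ge0$ and $h(u)=0$ otherwise. If $S$ is the set of light agents with score above $t$, then
$$r=|S|+\sum_{y\in H}h(U_y).\tag{4}$$

For $x\in T$, let $S_x$ consist of the members of $S$ whom $x$ does not review. Since $r-5\Delta\le|S_x|\le r$,
$$\big|k-\tfrac12-|S_x|\big|\le7\Delta.\tag{5}$$
Let $v_x\in\{0,\dots,d\}^H$ list the grades that $x$ gives to heavy agents, with $0$ where there is no edge. Let $\nu$ be the measure that puts mass $1/|T|$ at $v_x$ for each $x\in T$. Let $\lambda_y$ be the part of $\nu$ contributed by the reviewers of $y$. Its mass is $\gamma_y$.

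**Claim 10.** *Suppose that $x\in T$ changes her grades and her class remains critical. Use primes for the new values. For all $\theta$ outside a set of measure $O(1/n)$, the objects $H$, $S_x$ and $U-v_x$ are unchanged, and*
$$\|\nu-\nu'\|_1+\sum_y\|\lambda_y-\lambda_y'\|_1=O(1/n).$$

*Proof.* The score $t=s(x)$ is unchanged. The classes $T$ and $T'$ have size $\Omega(n)$ and differ in at most $\Delta$ agents, each of whom writes at most $\Delta$ reviews. Hence $\sum_y|\gamma_y-\gamma_y'|=O(1/n)$. The set $H$ changes only if $\theta$ lies between some $\gamma_y$ and $\gamma_y'$.

When $H$ is unchanged, $S_x$ and $U-v_x$ do not involve the grades given by $x$. Among the vectors $v_{x'}$, only $v_x$ changes. Each agent contributes to at most $\Delta$ of the measures $\lambda_y$, and the normalisation $1/|T|$ changes by a factor $1+O(1/n)$. The last bound follows. ∎

Each of the next two rules defines a bounded number $Y_x$ for every $\theta$, and takes $Z$ to be a rescaled average of $Y_x$ over $\theta\in[1/4,1/2]$. The exceptional values of $\theta$ in Claim 10 therefore do not affect stability.

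### 4.2 A mechanism for short scales

**Proposition 11.** *For all $\Delta$ and $L$, $\varepsilon\ge(200d^2\Delta)^{-d}$.*

Agent $x$ cannot evaluate $h(U_y)$, since she knows only $U_y-v_{x,y}$. We look for a function of the latter whose average over $T$ is close to $h(U_y)$. For a distribution $p$ on grades, write $(p*g)(u)=\sum_jp_jg(u-j)$.

**Lemma 12.** *Let $0<\delta<1$. For each distribution $p$ on $\{0,\dots,d\}$ there is a function $g_p:\mathbb Z\to\mathbb R$, depending continuously on $p$ in the supremum norm, such that*
$$\|p*g_p-h\|_\infty\le\delta,\qquad\|g_p\|_\infty\le10d^2(8d^2/\delta)^{d-1}.$$

*Proof of Proposition 11.* Take $\delta=1/(16\Delta)$, and let $p^y$ be the $y$-th marginal of $\nu$. Define
$$
Y_x=k-\frac12-\sum_{y\in S_x}\frac1{1-\gamma_y}-\sum_{y\in H}g_{p^y}(U_y-v_{x,y}).
$$
Each $y\in S$ lies in $S_x$ for a $1-\gamma_y$ fraction of $T$. So by (4), the average of $Y_x$ over $T$ is within $|H|\delta\le1/4$ of $k-\frac12-r$. Multiplied by $\sigma$, this average is at least $1/4$.

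Light agents satisfy $\sum_y\gamma_y/(1-\gamma_y)\le2\Delta$. Together with (5), this gives
$$|Y_x|\le9\Delta+40d^2\Delta(128d^2\Delta)^{d-1}\le\tfrac14(200d^2\Delta)^d.$$
Dividing by the last quantity yields a rule with margin $(200d^2\Delta)^{-d}$.

In the situation of Claim 10, the first sum in $Y_x$ changes by at most $4\sum_y|\gamma_y-\gamma_y'|=O(1/n)$. The second changes by $o(1)$, because $p\mapsto g_p$ is uniformly continuous. So the rule is stable, and Lemma 8 applies. ∎

*Proof of Lemma 12.* It suffices to find, for each $p$ separately, a function with the stated norm and with error at most $\delta/2$. Such a function has error at most $\delta$ on a neighbourhood of $p$. Both requirements are convex in $g$, so a finite partition of unity on the simplex gives a continuous choice.

Let $p(z)=\sum_jp_jz^j$ and $R(z)=(1-p(z))/(1-z)$. The coefficient sequence of the polynomial $R$ is $h-p*h$, and $|R|\le d$ on the unit circle. We take $g=h+e$, so we need $p*e$ to be close to this coefficient sequence.

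*Case I: $d=1$.* Expand $R/p=p_1/(p_0+p_1z)$ as a formal geometric series, in $z$ if $p_0\ge p_1$ and in $1/z$ otherwise. Its coefficients $e(u)$ are bounded by $1$, and the error is zero.

*Case II: $d\ge2$.* All measures and integrals below refer to the uniform probability measure on the unit circle. We first show that for all $\tau>0$,
$$\operatorname{meas}\{z:|p(z)|\le\tau^d\}\le4d\tau.\tag{6}$$
We may assume $\tau\le1/2$. Write $p(z)=\prod_\zeta(z-\zeta)/(1-\zeta)$, a product over at most $d$ roots. If $|p(z)|\le\tau^d$, then some root satisfies
$$|z-\zeta|\le\tau|1-\zeta|\le\tau(2+|z-\zeta|),$$
and so $|z-\zeta|\le4\tau$. A disc of radius $4\tau$ meets the circle in measure at most $4\tau$. This proves (6).

Now let $\tau=\delta/(8d^2)$ and $\Omega=\{z:|p(z)|>\tau^d\}$. Define
$$e(u)=\int_\Omega z^{-u}\,\frac{R(z)}{p(z)},$$
which is real by conjugation symmetry. Then $(p*e)(u)=\int_\Omega z^{-u}R(z)$. By (6), this differs from the $u$-th coefficient of $R$ by at most $4d^2\tau=\delta/2$. Again by (6),
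$$
|e(u)|\le d\int_\Omega\frac1{|p|}\le d\Big(1+\int_1^{\tau^{-d}}4d\,s^{-1/d}\,\mathrm ds\Big)\le9d^2\tau^{1-d}.\qquad∎
$$

### 4.3 A mechanism for long scales

**Proposition 13.** *For all $\Delta$ and $L$, $\varepsilon\ge\exp(-C\Delta\log(2\Delta)\log^2(2\Delta L))$.*

The previous rule estimated the rank, but only the sign of $k-\frac12-r$ matters. We now express this sign by a very slowly varying function of $U$. For such a function, the effect of removing the agents' own grades can be undone exactly.

Put $\tau=1/(4\Delta d)$. Let $\mathcal B$ be the space of bounded real functions on $\mathbb R^H$ that extend, in each variable separately, to entire functions of exponential type at most $\tau$. We use two classical facts [6, Chapters 6 and 11]. The space $\mathcal B$ is complete in the supremum norm, and every $F\in\mathcal B$ satisfies Bernstein's inequality $\|\partial_yF\|_\infty\le\tau\|F\|_\infty$.

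**Lemma 14.** *There are entire functions $a,b$ of exponential type at most $\tau$, with $0\le a\le b\le1$ on $\mathbb R$, such that for every integer $u$,*
$$b(u)\ge\beta,\qquad\Big|\frac{a(u)}{b(u)}-h(u)\Big|\le\frac1{16\Delta},$$
*where $\log(1/\beta)\le C\log(2\Delta)\log^2(2\Delta L)$.*

*Proof of Proposition 13.* For a measure $\lambda$ on vectors $v$ with $\|v\|_1\le\Delta d$, define an operator on $\mathcal B$ by
$$(K_\lambda F)(u)=\sum_v\lambda(v)F(u-v).$$
Its norm is at most $\|\lambda\|_1$. By Bernstein's inequality, each translation changes $F$ by at most $\|F\|_\infty/4$. So if $\lambda\ge0$ has mass in $[1/2,1]$, then $\|K_\lambda-I\|\le3/4$, and $K_\lambda$ has an inverse of norm at most $4$. This applies to $K=K_\nu$, and to $K_y=K_{\nu-\lambda_y}$ for every light $y$.

Define $A,B\in\mathcal B$ by
$$B(u)=\prod_{y\in H}b(u_y),\qquad A(u)=\sum_{y\in H}a(u_y)\prod_{y'\in H\setminus\{y\}}b(u_{y'}).$$
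Then $\|B\|_\infty\le1$ and $\|A\|_\infty\le4\Delta$. Set
$$
F_x=K^{-1}\big((k-\tfrac12)B-A\big)-\sum_{y\in S_x}K_y^{-1}B,\qquad Y_x=F_x(U-v_x).
$$

*The average.* Averaging over $x\in T$ applies $K$ to the first term of $F_x$. The term of $y\in S$ occurs exactly for those $x$ who do not review $y$, so averaging applies $K_y$ to it. Hence
$$
\frac1{|T|}\sum_{x\in T}Y_x=B(U)\Big(k-\frac12-|S|-\sum_{y\in H}\frac{a(U_y)}{b(U_y)}\Big).
$$
By (4) and Lemma 14, the bracket is within $1/4$ of $k-\frac12-r$. So $\sigma$ times the average is at least $\beta^{4\Delta}/4$.

*Size and stability.* The identity $K_y^{-1}-K^{-1}=K_y^{-1}K_{\lambda_y}K^{-1}$ gives
$$
F_x=K^{-1}\big((k-\tfrac12-|S_x|)B-A\big)-\sum_{y\in S_x}K_y^{-1}K_{\lambda_y}K^{-1}B.\tag{7}
$$
By (5), $\|F_x\|_\infty\le4(7\Delta+4\Delta)+16\sum_y\gamma_y\le60\Delta$.

In the situation of Claim 10, each inverse in (7) changes by $O(1/n)$ in norm. The first term therefore changes by $O(1/n)$, and the term of $y$ changes by $O(\gamma_y/n+\|\lambda_y-\lambda_y'\|_1)$. These changes sum to $O(1/n)$, and the point $U-v_x$ does not move.

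Dividing by $60\Delta$ gives a stable rule with margin $\beta^{4\Delta}/(240\Delta)$. Lemma 8 completes the proof. ∎

*Proof of Lemma 14.* Let $l=\lceil\log_9(16\Delta)\rceil$. Let $J$ be the least positive integer with $10l(J+1)2^{-J}\le\tau$, so that $J=O(\log(2\Delta L))$. Put $\kappa=5\cdot2^{-J}\le1$.

The sine integral $\operatorname{Si}(x)=\int_0^x\frac{\sin s}s\,\mathrm ds$ is odd and entire of type $1$. For $x\ge0$ it satisfies $0.9\min\{x,1\}\le\operatorname{Si}(x)<2$. So
$$\varphi(u)=\tfrac12\operatorname{Si}\big(\kappa(u+\tfrac12)\big)$$
has type $\kappa$ and maps $\mathbb R$ into $[-1,1]$. It is at least $2^{-J}$ at non-negative integers and at most $-2^{-J}$ at negative integers.

Following Newman [11], let
$$W(z)=\prod_{j=0}^J\Big(\frac{z+2^{-j}}2\Big)^{2l}.$$
Then $0\le W\le1$ on $[-1,1]$. For $z\in[2^{-J},1]$ we have $W(z)\ge2^{-2lJ(J+1)}$. For such $z$, every ratio $|2^{-j}-z|/(2^{-j}+z)$ is at most $1$, and for a $j$ with $z\le2^{-j}\le2z$ the ratio is at most $1/3$. So $W(-z)\le9^{-l}W(z)$.

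Take $a=W(\varphi)/2$ and $b=(W(\varphi)+W(-\varphi))/2$. Their type is at most $2l(J+1)\kappa\le\tau$. They satisfy the lemma with $\beta=2^{-1-2lJ(J+1)}$. ∎

### 4.4 Deterministic mechanisms

**Proposition 15.** *For fixed $\Delta$ and $L$, every IC mechanism can be replaced by a deterministic IC mechanism of at least the same quality.*

*Proof.* Fix the edge set. For each agent $x$ and each choice of the grades given by the others, toss an independent coin with bias $M(x,G)$, and use it as the label of $x$. Every outcome is a deterministic IC mechanism on this edge set.

Call a network *bad* if its number of errors exceeds the expectation by more than $n^{2/3}$. By Hoeffding's inequality, this has probability at most $\exp(-2n^{1/3})$. A network uses $n$ coins, and each coin is used by at most $L^\Delta$ networks. For large $n$ we have $e(nL^\Delta+1)\exp(-2n^{1/3})\le1$, so the Lovász local lemma gives an outcome with no bad network. The coincidence drops by at most $2n^{-1/3}$. ∎

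## 5 Conclusions

For a fixed number of reviews per agent and a fixed scale of equally spaced grades, we reach two conclusions.

1. The quality $\alpha$ guaranteed in [3] can always be improved, even by a deterministic mechanism.
2. The improvement is exponentially small in the smaller of $\Delta$ and $L$. For example, with five grades and six reviews per agent, the gain is below $0.026$.

Some gaps remain. When $\Delta$ and $L$ grow together, the exponents in Theorem 2(b) differ by a factor of order $\log\Delta$, and Corollary 3 is tight only up to a polylogarithmic factor. For binary reviews, Theorem 1 gives $1/(200\Delta)\le\varepsilon\le1/(\Delta+1)$, and we do not know whether the upper bound is exact for $\Delta\ge2$. Finally, our mechanisms need $n$ to be large compared with $\Delta$ and $L$, and the deterministic ones are not explicit.
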